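\documentclass[oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\bxi}{{\boldsymbol{\xi}}}
\newcommand{\by}{{\mathbf{y}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\rec}{rec}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\inter}{int}

\begin{document}

\title[The size of SDP relaxations of scalar QCQP]{Determining the size of objective-independent SDP relaxations of scalar QCQP problems up to a polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}

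\begin{abstract}
A QCQP problem is called scalar when all its Hessians are multiples of the identity. With $n$ variables and $m<n-1$ constraints, its standard SOCP relaxation is known to be exact under mild assumptions. We ask how far such a result extends to $m>n$ if any SDP relaxation may be used, provided that its feasible region depends only on the constraints. For compact feasible sets and any relative error $\eps\ge0$ below an absolute constant, we prove that the optimal worst-case size is $\min\{\binom mn,\eps^{-n}\}^{\Theta(1)}$, uniformly in $m>n$ and $\eps$. In particular, exact relaxations of polynomial size always exist if and only if $\min\{n,m-n\}$ is bounded. No complexity-theoretic hypothesis is used.
\end{abstract}
\maketitle

\section{Introduction}

Our goal is to find out how many constraints a scalar Quadratically Constrained Quadratic Programming problem can have before it loses every small exact semidefinite relaxation.

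Following Bednarczuk and Bruccola \cite{BB}, a \emph{scalar QCQP} is a problem
\begin{equation}\label{SQ}\tag{S-QCQP}
\begin{split}
&\text{Minimize}_{x\in\R^n}\ \ J(x):=a_J\|x\|^2+2b_J^Tx+c_J\\
&\text{s.t.}\ \ f_k(x):=a_k\|x\|^2+2b_k^Tx+c_k\le0,\quad k=1,\dots,m,
\end{split}
\end{equation}
with real data of any sign. A nontrivial constraint describes a ball, a half-space, or the complement of an open ball (a \emph{hollow}). We denote the feasible set by $F$.

In \cite{BB} the standard SDP and SOCP relaxations of \eqref{SQ} are shown to be exact when $m+1<n$ and the following holds.

\begin{assumption}\label{ass}
Problem \eqref{SQ} has a global minimizer and a strictly feasible point, and $a_J+\sum_k\gamma_ka_k\ge0$ for some nonzero $\gamma\in\R^m_+$.
\end{assumption}

These particular relaxations can fail when $m>n$. One may then hope to repair them by adding variables and valid inequalities. We therefore allow \emph{every} SDP relaxation whose feasible region is determined by the constraints, in an arbitrary way. Let $s_\eps(n,m)$ be the least matrix order which suffices, for every nonempty compact $F$, to have relative error at most $\eps$ for all objectives $J$ of the above form (Definition~\ref{def:relax}). The case $\eps=0$ is exactness, and we use the convention $1/0=\infty$.

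Our main result, Theorem~\ref{thm:main}, gives absolute constants $c,\eps_0>0$ such that, for all $m>n\ge1$ and $0\le\eps\le\eps_0$,
\begin{equation}\label{size}\tag{SIZE}
\min\Big\{\binom mn,\ \eps^{-n}\Big\}^{c}\ \le\ s_\eps(n,m)\ \le\ \min\Big\{4\binom mn,\ \Big(\frac5\eps\Big)^{n+1}\Big\}.
\end{equation}
The upper bounds come from listing all active sets or listing a net of objectives. Our contribution is the lower bound: up to a fixed power, no SDP relaxation improves on the better of the two lists. Here are three special cases.
\begin{itemize}
\item If $m-n\to\infty$, however slowly, and $m\le2n$, then even the constant error $\eps_0$ requires superpolynomial size.
\item If $m=\lceil(1+\rho)n\rceil$ with $\rho>0$ fixed, then the error $\eps_0$ requires size $2^{\Omega(n)}$.
\item If $m\ge n^2\ge4$, then the optimal size of an exact relaxation is $m^{\Theta(n)}$.
\end{itemize}
When $n$ and $m-n$ exceed an absolute constant, the hard instances satisfy Assumption~\ref{ass}. They can be chosen as farthest point problems over an intersection of balls. They can also be chosen as projection problems of the type studied in \cite[Section~6]{BB}, with a single hollow.

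For the farthest point problem over $m$ balls, Beck proved that the standard relaxation is exact when $m\le n-1$ \cite{Beck1}, and later when $m\le n$ \cite{Beck2}. Wang and K{\i}l{\i}n\c{c}-Karzan \cite{WK} treat Hessians with repeated diagonal blocks, and show by examples that their conditions are sharp for the standard relaxation. Stronger relaxations for ball constraints are studied in \cite{Burer,KS}.

Xia, Yang and Wang \cite{XYW} show that the farthest point problem is NP-hard with $2n+2$ balls, and polynomially solvable when $n$ or $m-n$ is fixed. By \eqref{size}, these two ranges are the only ones with exact relaxations of polynomial size. The convex hull of a quadric intersected with a polytope is second-order cone representable \cite{SD}. Our exact upper bound adapts the edge property of reverse convex programs \cite{HJ}.

Superpolynomial lower bounds for arbitrary SDP relaxations of explicit problems begin with Lee, Raghavendra and Steurer \cite{LRS}. Exponential bounds were recently obtained for the matching polytope \cite{OAI} and for other combinatorial problems \cite{KL,BI}. For linear formulations with a fixed number of nonzero coordinates per vertex, see \cite{GHT}. These works concern $0/1$ problems. A $0/1$ polytope in $\R^n$ has at most $2^n$ vertices, whereas \eqref{size} must keep growing with $m$ when $n$ is fixed. Parameter counting, as in \cite{GRT}, does give growth in $m$. However, \eqref{SQ} has only $O(mn)$ parameters, so the resulting exponent does not grow with $n$.

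We borrow from \cite{LRS,OAI,BI} the idea of replacing a semidefinite factor by a square root with small high-degree Fourier coefficients, and testing it against a sum-of-squares lower bound. We claim no novelty for this strategy, and we prove the version we need in full. We apply it to variables that record the position of a point relative to a line, which keeps the dimension bounded as $m$ grows. The cancellation between strips used here is related to Roth's work on the Heilbronn problem \cite{Roth} and to the discrepancy bound of \cite{HHL}. We then enforce all consistency conditions through the single quadratic form available in \eqref{SQ}.

The paper proceeds as follows. Section~\ref{sec:prel} contains the definitions and the known results that we use. In Section~\ref{sec:fact} we bound the order of certain semidefinite factorizations from below. In Section~\ref{sec:lower} we turn this bound into hard instances of \eqref{SQ}. Section~\ref{sec:upper} gives the two upper bounds. In Section~\ref{sec:all} we treat small $n$ and small $m-n$ and finish the proof of \eqref{size}.

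\section{Preliminaries}\label{sec:prel}

We write $S^r$ for the real symmetric matrices of order $r$ and $S^r_+$ for the positive semidefinite ones. For matrices, $\langle A,B\rangle:=\Tr(A^TB)$ and $\|\cdot\|$ is the Frobenius norm. The symbols $\conv$, $\aff$, $\cl$, $\inter$ and $\rec$ denote convex hull, affine hull, closure, interior and recession cone. The symbol $\E$ is the mean with respect to the uniform distribution. For $s\in\R^N$ and $I\subseteq\{1,\dots,N\}$ we put $s^I:=\prod_{i\in I}s_i$.

A \emph{scalar objective} is any function $J$ as in \eqref{SQ}. We set
\[
\widehat J(x,t):=a_Jt+2b_J^Tx+c_J,\qquad \widehat F:=\{(x,\|x\|^2)\mid x\in F\}\subset\R^{n+1},
\]
and define $\widehat f_k$ in the same way. Every affine function on $\R^{n+1}$ is of the form $\widehat J$.

\begin{definition}\label{def:relax}
Let $F\ne\emptyset$. A \emph{relaxation of size $r$} is a set
\begin{equation}\label{eq:relax}
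\mathcal R=\{(x,t)\mid \exists u:\ (x,t,u)\in\mathcal A,\ A(x,t,u)\succeq0\}\ \supseteq\ \widehat F,
\end{equation}
where $u$ is a vector of any finite length, $\mathcal A$ is an affine subspace and $A$ is an affine map into $S^r$. It is \emph{exact} if $\inf_{\mathcal R}\widehat J=\inf_FJ$ for all scalar objectives. For compact $F$, it has \emph{relative error at most $\eps$ for $J$} if
\[
\inf_{\mathcal R}\widehat J\ \ge\ \min_FJ-\eps\big(\max_FJ-\min_FJ\big).
\]
Finally, $s_\eps(n,m)$ is the least $r$ such that every nonempty compact feasible set of \eqref{SQ} has a relaxation of size at most $r$ with relative error at most $\eps$ for all scalar objectives.
\end{definition}

\begin{remark}
A linear inequality adds $1$ to the size, and a second-order cone constraint in $\R^d$ adds at most $d$. The constraint $t\ge\|x\|^2$ adds $n+1$. With $t=\Tr X$, the definition covers the Shor relaxation, its RLT strengthenings and the moment relaxations. Independence of the objective is needed for any lower bound, since the single inequality $\widehat J\ge\inf_FJ$ is exact for one given $J$. The error measure is the usual one in nonconvex quadratic programming \cite{Vav}. It does not change if $J$ is multiplied by a positive number or shifted by a constant.\qed
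\end{remark}

We need one direction of the factorization theorem of \cite{GPT}.

\begin{theorem}\label{thm:factor}
Let $\mathcal R$ be as in \eqref{eq:relax}. Let $p_i$ be points of $\mathcal R$ and let $h_j$ be affine functions that are nonnegative on $\mathcal R$, with arbitrary index sets. Then there are $A_i,Z_j\in S^{r+1}_+$ with $h_j(p_i)=\langle A_i,Z_j\rangle$ for all $i,j$.
\end{theorem}

\begin{proof}
Let $\mathcal S:=\{w\in\mathcal A\mid A(w)\succeq0\}$, and let $w_0$ be a relative interior point of $\mathcal S$. If $A(w_0)v=0$, the affine function $v^TA(w)v$ is nonnegative on $\mathcal S$ and vanishes at $w_0$, so it vanishes on $\mathcal S$. Hence $A(w)v=0$ on $\mathcal S$, and so on $\aff\mathcal S$. After restriction to $\aff\mathcal S$ and to the range of $A(w_0)$, the matrix inequality is therefore strictly feasible.

By SDP duality there are $Z'_j\succeq0$ and $\mu_j\ge0$ such that $h_j=\langle A(\cdot),Z'_j\rangle+\mu_j$ on $\mathcal S$. Choose $w_i\in\mathcal S$ above $p_i$, and take $A_i:=A(w_i)\oplus1$ and $Z_j:=Z_j'\oplus\mu_j$.
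\end{proof}

The next result is the sum-of-squares lower bound for random parity equations.

\begin{theorem}[Grigoriev \cite{Gri}, Schoenebeck \cite{Sch}]\label{thm:xor}
There are $\delta>0$ and positive integers $\Delta,N_0$ with the following property. For every $N\ge N_0$ and $M:=\Delta N$ there exist three-element sets $I_1,\dots,I_M\subseteq\{1,\dots,N\}$, signs $\theta_1,\dots,\theta_M\in\{\pm1\}$ and a linear functional $\pE$ on the real functions on $\{\pm1\}^N$ such that:
\begin{enumerate}
\item[(i)] every $s\in\{\pm1\}^N$ has $\theta_es^{I_e}=-1$ for at least $M/4$ indices $e$;
\item[(ii)] $\pE[1]=1$, $\pE[\theta_es^{I_e}]=1$ for all $e$, and $|\pE[s^I]|\le1$ for all $I$;
\item[(iii)] $\pE[h^2]\ge0$ for every polynomial $h$ of degree at most $\delta N$.
\end{enumerate}
\end{theorem}

The functional in these papers is defined on monomials up to a degree linear in $N$, with values in $\{0,\pm1\}$. We extend it by zero to the other multilinear monomials.

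The last result is used only for bounded $n$. A family of sets \emph{shatters} a finite set if its members cut out all subsets of that set.

\begin{theorem}[\cite{BPR,GJ}]\label{thm:vc}
There is an absolute constant $C_0$ with the following property. Let $p\ge2$, and let $h_1,\dots,h_p$ be polynomials of degree at most $3$ on $\R^p\times\R^2\times\R^p$. If the sets
\[
\{v\in\R^2\mid\exists w\in\R^p:\ h_1(a,v,w)=\dots=h_p(a,v,w)=0\},\qquad a\in\R^p,
\]
shatter a set of $j$ points, then $j\le p^{C_0}$.
\end{theorem}

Indeed, quantifier elimination \cite{BPR} describes these sets by $\sigma\le2^{p^{O(1)}}$ polynomial conditions in $(a,v)$ of degree at most $d=2^{O(p)}$. The bound of \cite{GJ} then gives $j\le2p\log_2(8ed\sigma)$.

\section{A lower bound for semidefinite factorizations}\label{sec:fact}

In this section we construct a nonnegative function of two arguments that has no small semidefinite factorization, even after a constant shift. The main result is Theorem~\ref{thm:rank}.

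Fix an integer $q\ge2$ and put
\[
\Xi:=\{1,\dots,q\}^2,\qquad Y:=[0,1]\times[0,3q].
\]
We regard $\xi=(\alpha,\beta)\in\Xi$ as a line with slope $\alpha$ and intercept $\beta$, and $y=(y',y'')\in Y$ as a point. Define
\[
g_1(\xi,y):=4(y''-\alpha y'-\beta),\qquad g_2:=\max\{-2,\min\{2,g_1\}\}.
\]
The function $g_1$ is affine in $\xi$ and satisfies $|g_1|\le12q$. It will serve for $m>2n$, and the bounded function $g_2$ will serve for $m\le2n$. For $s\in\{\pm1\}$ consider the strip
\[
Y_{\xi,s}:=\{y\in[0,1]\times\R\mid |g_1(\xi,y)-s|\le1/3\}.
\]
It lies in $Y$, has area $1/6$, and $g_1=g_2$ on it. If $y$ is uniform in $Y_{\xi,s}$, then $g_1(\xi,y)$ is uniform in $[s-\frac13,s+\frac13]$. So it has mean $s$ and second moment $28/27$.

\begin{theorem}\label{thm:strips}
Let $K:Y\to S^d$ be bounded and Borel measurable, and let $K_{\xi,s}$ be its mean over $Y_{\xi,s}$. Then
\[
\E_\xi\Big\|\frac{K_{\xi,1}+K_{\xi,-1}}2\Big\|^2\le9\,\E_y\|K\|^2,\qquad
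\E_\xi\Big\|\frac{K_{\xi,1}-K_{\xi,-1}}2\Big\|^2\le\frac9q\,\E_y\|K\|^2.
\]
\end{theorem}

\begin{proof}
The set $Y_\xi:=Y_{\xi,1}\cup Y_{\xi,-1}$ has probability $1/(9q)$ in $Y$. By Jensen's inequality,
\[
\|(K_{\xi,1}+K_{\xi,-1})/2\|^2\le9q\,\E_y\big[\mathbf 1_{Y_\xi}\|K\|^2\big].
\]
For fixed $\alpha$ the $q$ sets $Y_{(\alpha,\beta)}$ are disjoint. Averaging over $\beta$ and then over $\alpha$ gives the first inequality.

Let $\psi:\R\to\R$ be $1$ on $[\frac16,\frac13]$, $-1$ on $[-\frac13,-\frac16]$ and $0$ elsewhere. Then
\[
\psi_\xi(y):=\psi(y''-\alpha y'-\beta)=\mathbf 1_{Y_{\xi,1}}(y)-\mathbf 1_{Y_{\xi,-1}}(y).
\]
We claim that the functions $\psi_\xi$ are pairwise orthogonal. The function $R(t):=\int\psi(w)\psi(w+t)\,dw$ is even and vanishes for $|t|\ge1$. Moreover, $\int R=(\int\psi)^2=0$. Hence the integral of $R$ between any two integers is zero. For $\bar\xi=(\bar\alpha,\bar\beta)\ne\xi$ we have
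\[
\int_Y\psi_\xi\psi_{\bar\xi}\,dy=\int_0^1R\big((\alpha-\bar\alpha)y'+\beta-\bar\beta\big)\,dy'.
\]
If $\alpha=\bar\alpha$, this is $R(\beta-\bar\beta)=0$. Otherwise it is a multiple of the integral of $R$ between two integers. This proves the claim.

Now $\E_y\psi_\xi^2=1/(9q)$ and $(K_{\xi,1}-K_{\xi,-1})/2=9q\,\E_y[\psi_\xi K]$. Bessel's inequality, applied to each entry of $K$, gives
\[
\sum_{\xi\in\Xi}\|(K_{\xi,1}-K_{\xi,-1})/2\|^2\le9q\,\E_y\|K\|^2.
\]
Dividing by $q^2$ gives the second inequality.
\end{proof}

Set $\lambda:=q^{1/4}$. The next theorem stores both strip means in one semidefinite matrix, so that the dependence on the sign $s$ carries a factor $\lambda^{-1}$.

\begin{theorem}\label{thm:step}
In Theorem~\ref{thm:strips}, suppose that $K$ takes values in $S^d_+$. Define
\[
U:=\frac{K_{\xi,1}^{1/2}+K_{\xi,-1}^{1/2}}2,\qquad V:=\frac{K_{\xi,1}^{1/2}-K_{\xi,-1}^{1/2}}2,\qquad
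K^+(\xi):=\begin{pmatrix}U\\ \lambda V\end{pmatrix}\begin{pmatrix}U\\ \lambda V\end{pmatrix}^{T}.
\]
Then $K^+(\xi)\in S^{2d}_+$ and $\E_\xi\|K^+\|^2\le25\,\E_y\|K\|^2$. Moreover, for $s=\pm1$,
\begin{equation}\label{eq:recover}
\begin{pmatrix}\mathrm{Id}&s\lambda^{-1}\mathrm{Id}\end{pmatrix}K^+(\xi)\begin{pmatrix}\mathrm{Id}&s\lambda^{-1}\mathrm{Id}\end{pmatrix}^T=K_{\xi,s}.
\end{equation}
\end{theorem}

\begin{proof}
Formula \eqref{eq:recover} follows from $U+sV=K_{\xi,s}^{1/2}$. Squaring this identity gives
\[
U^2+V^2=\tfrac12(K_{\xi,1}+K_{\xi,-1}),\qquad UV+VU=\tfrac12(K_{\xi,1}-K_{\xi,-1}).
\]
Take an orthonormal basis in which $V$ is diagonal, with entries $v_i$. Since $U\pm V\succeq0$, we have $U_{ii}\ge|v_i|$. Thus $|(UV+VU)_{ii}|\ge2v_i^2$, and so $\|V^2\|\le\frac12\|UV+VU\|$. (This is a special case of a known inequality for matrix square roots, see \cite{Ando}.) As $\|WW^T\|=\|W^TW\|$ for every matrix $W$, we obtain
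\[
\|K^+(\xi)\|=\|U^2+\lambda^2V^2\|\le\|U^2+V^2\|+\frac{\sqrt q}2\|UV+VU\|.
\]
By Minkowski's inequality and Theorem~\ref{thm:strips},
\[
(\E_\xi\|K^+\|^2)^{1/2}\le\big(3+\tfrac32\big)(\E_y\|K\|^2)^{1/2}.\qedhere
\]
\end{proof}

Now fix $N\ge N_0$, the data of Theorem~\ref{thm:xor}, and $g\in\{g_1,g_2\}$. For $\bxi=(\xi_1,\dots,\xi_N)\in\Xi^N$ and $\by=(y_1,\dots,y_N)\in Y^N$, define
\begin{equation}\label{eq:Phi}
\Phi(\bxi,\by):=\frac1M\sum_{e=1}^M\Big(1-\theta_e\prod_{i\in I_e}g(\xi_i,y_i)\Big)^2-\frac14.
\end{equation}
We have $\Phi\ge0$. To see this, choose signs $s_i$ with $s_ig(\xi_i,y_i)\ge0$. Whenever $\theta_es^{I_e}=-1$, the $e$-th square is at least $1$, and this happens for at least $M/4$ indices. Each square in \eqref{eq:Phi} is at most
\begin{equation}\label{eq:G}
G:=(13q)^6\ \text{ if }g=g_1,\qquad G:=81\ \text{ if }g=g_2.
\end{equation}

Fix integers $q_0\ge\max\{288,16^{16/\delta}\}$ and $N_1\ge\max\{N_0,208/\delta\}$.

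\begin{theorem}\label{thm:rank}
Let $q\ge q_0$, $N\ge N_1$ and $g\in\{g_1,g_2\}$. Suppose that $A_\bxi,Z_\by\in S^r_+$ satisfy
\begin{equation}\label{eq:fact}
\Phi(\bxi,\by)+\tfrac1{16}=\langle A_\bxi,Z_\by\rangle\qquad\forall\,\bxi\in\Xi^N,\ \by\in Y^N.
\end{equation}
Then $r\ge q^{\delta N/12}$.
\end{theorem}

\begin{proof}
\emph{Normalization.} The range of $\bar A:=\E_\bxi A_\bxi$ contains the range of every $A_\bxi$. Compress all matrices to this range, which does not increase $r$. Then replace $A_\bxi$ by $\bar A^{-1/2}A_\bxi\bar A^{-1/2}$ and $Z_\by$ by $\bar A^{1/2}Z_\by\bar A^{1/2}$. We may thus assume that $\bar A=\mathrm{Id}$.

For each $\by$, replace $Z_\by$ by the unique matrix of least norm in $S^r_+$ that satisfies the finitely many equations \eqref{eq:fact}. The map $\by\mapsto Z_\by$ is then semialgebraic, hence Borel measurable. We have
\begin{equation}\label{eq:norm}
\E_\bxi\Tr A_\bxi=r,\qquad \|Z_\by\|\le\Tr Z_\by=\E_\bxi\Phi(\bxi,\by)+\tfrac1{16}\le G.
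\end{equation}

\emph{Replacing points by lines.} Put $K_0(\by):=Z_\by$. For $j=1,\dots,N$, apply Theorem~\ref{thm:step} to $K_{j-1}$ as a function of $y_j$, with all its other arguments fixed. This defines bounded Borel functions
\[
K_j(\xi_1,\dots,\xi_j,y_{j+1},\dots,y_N)\in S_+^{2^jr}
\]
with $\E\|K_j\|^2\le25\,\E\|K_{j-1}\|^2$, where the means run over all arguments. By \eqref{eq:norm},
\begin{equation}\label{eq:trace}
\E_\bxi\Tr K_N(\bxi)\le\sqrt{2^Nr}\ \E_\bxi\|K_N(\bxi)\|\le\sqrt{2^Nr}\,5^NG\le8^N\sqrt r\,G.
\end{equation}

For $s\in\{\pm1\}^N$ define matrices $W_j(s)$ of format $r\times2^jr$ by
\[
W_0(s):=\mathrm{Id},\qquad W_j(s):=W_{j-1}(s)\begin{pmatrix}\mathrm{Id}&s_j\lambda^{-1}\mathrm{Id}\end{pmatrix}.
\]
By \eqref{eq:recover} and induction, $W_j(s)K_jW_j(s)^T$ is the mean of $Z_\by$ over $y_1\in Y_{\xi_1,s_1},\dots,y_j\in Y_{\xi_j,s_j}$. Note also that $W_N(s)$ is a row of $2^N$ blocks $\lambda^{-|I|}s^I\,\mathrm{Id}$, indexed by $I\subseteq\{1,\dots,N\}$.

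\emph{A sum of squares.} By \eqref{eq:norm}, \eqref{eq:trace} and Markov's inequality, we can fix $\bxi$ such that both $\Tr A_\bxi\le3r$ and $\Tr K_N(\bxi)\le3\cdot8^N\sqrt r\,G$. Split $K_N(\bxi)^{1/2}$ into blocks $C_I$ of $r$ rows, matching the blocks of $W_N(s)$. Put $H_I:=A_\bxi^{1/2}C_I$. Then
\[
\sum_I\|H_I\|^2\le\Tr A_\bxi\cdot\Tr K_N(\bxi)\le9\cdot8^Nr^{3/2}G,
\]
and by the Cauchy--Schwarz inequality
\begin{equation}\label{eq:l1}
\Big(\sum_I\|H_I\|\Big)^2\le9\cdot16^Nr^{3/2}G.
\end{equation}
Consider the matrix polynomial
\[
H(s):=A_\bxi^{1/2}W_N(s)K_N(\bxi)^{1/2}=\sum_I\lambda^{-|I|}s^IH_I.
\]
Its squared norm is $\langle A_\bxi,W_N(s)K_N(\bxi)W_N(s)^T\rangle$. By \eqref{eq:fact}, this is the mean of $\Phi(\bxi,\by)+\frac1{16}$ over $\by\in\prod_iY_{\xi_i,s_i}$. On this product set the variables $g(\xi_i,y_i)$ are independent, with means $s_i$ and second moments $28/27$. Therefore
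\[
\|H(s)\|^2=\frac1M\sum_{e=1}^M\Big(1-2\theta_es^{I_e}+\big(\tfrac{28}{27}\big)^3\Big)-\frac3{16}.
\]
Since $(28/27)^3<9/8$, Theorem~\ref{thm:xor}(ii) gives
\begin{equation}\label{eq:neg}
\pE\big[\|H\|^2\big]<-\tfrac1{16}.
\end{equation}

On the other hand,
\[
\pE\big[\|H\|^2\big]=\sum_{I,I'}\lambda^{-|I|-|I'|}\langle H_I,H_{I'}\rangle\,\pE\big[s^Is^{I'}\big].
\]
The terms with $|I|,|I'|\le\delta N$ have a nonnegative sum, by Theorem~\ref{thm:xor}(iii) applied to each matrix entry. Every other term has absolute value at most $\lambda^{-\delta N}\|H_I\|\|H_{I'}\|$. So \eqref{eq:l1} and \eqref{eq:neg} yield
\[
q^{\delta N/4}\le144\cdot16^NG\,r^{3/2}.
\]
By the choice of $q_0$ and $N_1$, we have $16^N\le q^{\delta N/16}$ and $144G\le q^{13}\le q^{\delta N/16}$. Hence $r^{3/2}\ge q^{\delta N/8}$.
\end{proof}

\section{A lower bound for relaxations of (S-QCQP)}\label{sec:lower}

We now realize the numbers $\Phi(\bxi,\by)$ as values of scalar objectives at feasible points. The main result of the section is Theorem~\ref{thm:lower}.

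Each parity equation receives a polytope whose vertices are the possible values of its three lines $\xi_i$. Encodings by local assignments are standard, see e.g.\ \cite{GHT}. We spend no constraints on the consistency of these assignments. Instead, we choose the Euclidean structure so that the consistent vertices are those of largest norm. Put $D:=934$.

\begin{theorem}\label{thm:polytope}
Let $q\ge2$, $N\ge N_0$ and $M=\Delta N$. Suppose that one of the following holds:
\begin{enumerate}
\item[(A)] $g=g_2$, $\ Mq^6\le n$, $\ n+M+2\le m$, and $L:=405$;
\item[(B)] $g=g_1$, $\ MD\le n$, $\ n+Mq^{6D}+1\le m$, and $L:=40\cdot13^6q^8$.
\end{enumerate}
Then there exist a full-dimensional polytope $P$ in the unit ball of $\R^n$ with at most $m-1$ facets, unit vectors $x_\bxi\in P$ $(\bxi\in\Xi^N)$ and affine functions $\ell_\by$ $(\by\in Y^N)$ such that
\begin{equation}\label{eq:enc}
\ell_\by(x_\bxi)=\Phi(\bxi,\by),\qquad -L(1-\|x\|^2)\le\ell_\by(x)\le L\quad\forall\,x\in P.
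\end{equation}
\end{theorem}

\begin{proof}
We first choose $\eta>0$, unit vectors $\chi(\xi)$ for $\xi\in\Xi$, and unit vectors $\phi(u)$ for $u=(u_1,u_2,u_3)\in\Xi^3$, with the following properties.
\begin{itemize}
\item $\chi(\xi)^T\chi(\bar\xi)\le1-\eta$ whenever $\xi\ne\bar\xi$.
\item Each of $\chi(u_1),\chi(u_2),\chi(u_3)$ is a linear function of $\phi(u)$.
\item For fixed $y_1,y_2,y_3\in Y$ and $\theta=\pm1$, the number $(1-\theta\prod_{j=1}^3g(u_j,y_j))^2$ is a linear function of $\phi(u)$.
\end{itemize}
Put $B:=\conv\phi(\Xi^3)$.

In case (A), let $\chi$ and $\phi$ list the standard bases of $\R^{\Xi}$ and $\R^{\Xi^3}$, and let $\eta:=1$. Then $B$ is a simplex of dimension $q^6-1$.

In case (B), let
\[
\chi(\alpha,\beta):=\frac1{2q}\Big(\alpha,\ \beta,\ \sqrt{4q^2-\alpha^2-\beta^2}\Big),\qquad\eta:=\frac1{8q^2}.
\]
Distinct values of $\chi$ are at distance at least $1/(2q)$, which gives the first property. To form $\phi(u)$, list the $9$ coordinates of $\chi(u_1),\chi(u_2),\chi(u_3)$ and the $924$ monomials of degree at most $6$ in the six coordinates of $u$. Multiply the list by a small positive number independent of $u$, and append one coordinate to obtain norm $1$. The third property holds because $g_1$ is affine in its first argument. Here $B\subset\R^D$ has $q^6$ vertices, and so at most $q^{6D}$ facets.

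In both cases $L=5G/\eta$, with $G$ as in \eqref{eq:G}.

Let $\Sigma$ be the convex hull of the standard basis of $\R^{n'+1}$, where $n':=n-M\dim B\ge0$. The polytope $P:=B^M\times\Sigma$ has dimension $n$. It has at most $n+M+1$ facets in case (A), and at most $Mq^{6D}+n$ in case (B). In both cases this is at most $m-1$.

Write the points of the ambient space as $v=(v_1,\dots,v_M,v_\Sigma)$. In the $e$-th factor, index the three components of $u$ by the elements of $I_e$. For $i\in I_e$ let $\pi_{e,i}$ be a linear map with $\pi_{e,i}\phi(u)=\chi(u_i)$. Let $d_i$ be the number of indices $e$ with $i\in I_e$, so that $\sum_id_i=3M$. Define the positive definite quadratic form
\[
Q(v):=\|v\|^2+\sum_{i:\,d_i>0}\frac1{d_i}\Big\|\sum_{e:\,i\in I_e}\pi_{e,i}v_e\Big\|^2.
\]

Let $v$ be a vertex of $P$, with $v_e=\phi(u^e)$. Let $\xi_i$ be a most frequent value among the $u^e_i$ with $i\in I_e$, chosen arbitrarily if $d_i=0$. Let $\nu_i$ be the number of these $u^e_i$ that differ from $\xi_i$, and put $\nu:=\sum_i\nu_i$. Each $u^e_i$ differs from at least $\nu_i$ of the others. Hence at least $d_i\nu_i$ ordered pairs disagree, and the $i$-th term of the sum in $Q$ is at most $d_i-\eta\nu_i$. Since $\|v\|^2=M+1$,
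\begin{equation}\label{eq:Q}
Q(v)\le\Gamma-\eta\nu,\qquad\Gamma:=4M+1,
\end{equation}
with equality if $\nu=0$. By convexity, $Q\le\Gamma$ on $P$.

Let $Q_0$ be the minimum of $Q$ on $\aff P$. Strict convexity gives $0\le Q_0<\Gamma$. So there are affine coordinates $x\in\R^n$ on $\aff P$ in which $Q=Q_0+(\Gamma-Q_0)\|x\|^2$. In these coordinates $P$ lies in the unit ball. By \eqref{eq:Q}, every vertex satisfies
\begin{equation}\label{eq:deficit}
1-\|x\|^2=\frac{\Gamma-Q}{\Gamma-Q_0}\ge\frac{\eta\nu}{5M}.
\end{equation}
For $\bxi\in\Xi^N$, let $x_\bxi$ be the vertex with $u^e=(\xi_i)_{i\in I_e}$ for all $e$ and with $v_\Sigma$ the first basis vector. It has $\nu=0$, so $\|x_\bxi\|=1$.

By the third property of $\phi$, there is an affine function $\ell_\by$ whose value at every vertex is
\[
\frac1M\sum_{e=1}^M\Big(1-\theta_e\prod_{i\in I_e}g(u^e_i,y_i)\Big)^2-\frac14.
\]
Thus $\ell_\by(x_\bxi)=\Phi(\bxi,\by)$, and $\ell_\by\le G\le L$ on $P$. Now let $x$ be any vertex, and let $\bxi$ consist of its most frequent values. At most $\nu$ of the above squares differ from those in $\Phi(\bxi,\by)$, and all squares lie in $[0,G]$. By $\Phi\ge0$ and \eqref{eq:deficit},
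\[
\ell_\by(x)\ge-\frac{G\nu}M\ge-L(1-\|x\|^2).
\]
The function $\ell_\by(x)+L(1-\|x\|^2)$ is concave, so it is nonnegative on all of $P$.
\end{proof}

From now on we write $T:=\min\{\binom mn,\eps^{-n}\}$.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_1>0$, $\eps_0\in(0,\frac15]$ and $\kappa_0\in\mathbb N$ with the following property. Let $\min\{n,m-n\}\ge\kappa_0$ and $0\le\eps\le\eps_0$. For each of the two types
\begin{enumerate}
\item[(i)] $m$ balls, with the objectives $-\|x-z\|^2$, $z\in\R^n$,
\item[(ii)] $m-1$ half-spaces and one hollow, with the objectives $\|x-z\|^2$, $z\in\R^n$,
\end{enumerate}
there is a system of constraints of that type in $\R^n$ such that $F$ is compact, Assumption~\ref{ass} holds for all the indicated objectives, and every relaxation with relative error at most $\eps$ for these objectives has size at least $T^{c_1}$.
\end{theorem}

\begin{proof}
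\emph{The instances.} Suppose that $q\ge q_0$ and $N\ge N_1$ satisfy (A) or (B) of Theorem~\ref{thm:polytope}, and that
\begin{equation}\label{eq:epsL}
96L\eps\le1.
\end{equation}
We choose such parameters below. Let $h_k(x)\le0$ be the facet inequalities of $P$. In both constructions we repeat constraints as needed to have exactly $m$.

For type (i) take
\[
f_k(x):=\|x\|^2-1+\Lambda h_k(x),\qquad J_\by(x):=\ell_\by(x)+L(1-\|x\|^2),
\]
with $\Lambda>0$. Then $P\subseteq F\subseteq\{x\mid h_k(x)\le1/\Lambda\ \forall k\}$, so $F$ tends to $P$ in the Hausdorff distance as $\Lambda\to\infty$. By \eqref{eq:enc}, $0\le J_\by\le2L$ on $P$. Since $P$ is full-dimensional, the coefficients of the $J_\by$ are bounded uniformly in $\by$. We can therefore fix $\Lambda$ so large that
\begin{equation}\label{eq:range}
-\tfrac1{32}\le J_\by(x)\le2L+\tfrac1{32}\qquad\forall\,x\in F,\ \by\in Y^N.
\end{equation}
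Interior points of $P$ are strictly feasible, and a large $\gamma_1$ gives the last condition of Assumption~\ref{ass}.

For type (ii) take the constraints $h_k(x)\le0$ and $\|x\|^2\ge1-\frac1{64L}$, and put
\[
J_\by(x):=\ell_\by(x)-(1-\|x\|^2).
\]
By \eqref{eq:enc}, $-\frac{L+1}{64L}\le J_\by\le L$ on $F$, so \eqref{eq:range} holds again. Interior points of $P$ near some $x_\bxi$ are strictly feasible. A multiplier on any linear constraint gives the last condition of Assumption~\ref{ass}.

In both cases $F$ is compact, $x_\bxi\in F$ and $J_\by(x_\bxi)=\Phi(\bxi,\by)$. Up to a positive factor and an additive constant, $J_\by$ is one of the indicated objectives.

Let $\mathcal R$ be a relaxation of size $r$ as in the statement. By \eqref{eq:epsL} and \eqref{eq:range},
\[
\widehat J_\by\ge-\tfrac1{32}-3L\eps\ge-\tfrac1{16}\quad\text{on }\mathcal R.
\]
Apply Theorem~\ref{thm:factor} to the points $(x_\bxi,1)$ and the functions $\widehat J_\by+\frac1{16}$. It gives a factorization \eqref{eq:fact} of order $r+1$. By Theorem~\ref{thm:rank},
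\begin{equation}\label{eq:r}
r\ge q^{\delta N/12}-1\ge q^{\delta N/24}.
\end{equation}

\emph{Parameters for $m\le2n$.} Put $\kappa:=m-n\le n$ and
\[
q:=q_0\big\lfloor(n/\kappa)^{1/6}\big\rfloor,\qquad N:=\big\lfloor\kappa/(\Delta q_0^6)\big\rfloor.
\]
If $\kappa_0$ is large enough, then $N\ge N_1$, $N\ge\kappa/(2\Delta q_0^6)$ and $M+2\le\kappa$. Also $Mq^6\le n$, so (A) holds. Condition \eqref{eq:epsL} holds if $\eps_0\le1/(96\cdot405)$. Since $q^6\ge(q_0/2)^6n/\kappa$,
\[
T\le\binom m\kappa\le\Big(\frac{3m}\kappa\Big)^\kappa\le\Big(\frac{6n}\kappa\Big)^\kappa\le q^{6\kappa}.
\]
Thus \eqref{eq:r} gives $r\ge T^{c_1}$ for any $c_1\le\delta/(288\Delta q_0^6)$.

\emph{Parameters for $m>2n$.} Put $\tau:=\min\{m/n,1/\eps\}\ge2$ and
\[
q:=q_0\big\lfloor\tau^{1/(6D)}\big\rfloor,\qquad N:=\big\lfloor n/(4\Delta q_0^{6D})\big\rfloor.
\]
If $\kappa_0$ is large enough, then $N\ge N_1$ and $N\ge n/(8\Delta q_0^{6D})$. We have $MD\le n$ and $n+Mq^{6D}\le n+m/4<m$, so (B) holds. Since $q^8\le q_0^8\sqrt\tau$ and $\tau\eps\le1$, we get $L\eps\le40\cdot13^6q_0^8\sqrt\eps$. Hence \eqref{eq:epsL} holds if $\eps_0$ is a small enough absolute constant. Finally,
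\[
T\le(3\tau)^n\le q^{6Dn}.
\]
Thus \eqref{eq:r} gives $r\ge T^{c_1}$ for any $c_1\le\delta/(1152D\Delta q_0^{6D})$.
\end{proof}

\begin{remark}
A relaxation that is exact for arbitrary quadratic objectives is exact for scalar ones. So type (i) also applies to the general ball-constrained problems of \cite{Burer,KS}. With $n=\lfloor m/2\rfloor$, it shows that exact objective-independent SDP relaxations for $m$ balls need size $2^{\Omega(m)}$ in the worst case.\qed
\end{remark}

\section{SOCP and linear relaxations for (S-QCQP)}\label{sec:upper}

The SOCP relaxation of \cite{BB}, projected onto the variables $(x,t)$, is $\mathcal P\cap\mathcal E$, where
\[
\mathcal P:=\{(x,t)\mid\widehat f_k(x,t)\le0,\ k=1,\dots,m\},\qquad\mathcal E:=\{(x,t)\mid t\ge\|x\|^2\}.
\]
We make it exact by replacing $\mathcal P$ with a smaller polyhedron, in the spirit of \cite{HJ}. The set $F$ may be unbounded here.

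\begin{theorem}\label{thm:socp}
Let $F\ne\emptyset$. There is an exact relaxation that consists of the constraint $t\ge\|x\|^2$, linear equations, and at most $2\binom mn+m$ linear inequalities. If $m>n\ge1$, its size is at most $4\binom mn$.
\end{theorem}

\begin{proof}
Put $\mathcal O:=\mathcal P\setminus\inter\mathcal E$, and note that $\widehat F=\mathcal O\cap\mathcal E$. It suffices to find a suitable polyhedron $\mathcal Q$ with
\begin{equation}\label{eq:sandwich}
\widehat F\subseteq\mathcal Q\subseteq\cl\conv\mathcal O.
\end{equation}
Indeed, we claim that \eqref{eq:sandwich} implies $\mathcal Q\cap\mathcal E\subseteq\cl\conv\widehat F$, so that $\mathcal Q\cap\mathcal E$ is exact. Since $\mathcal Q\subseteq\mathcal P$, the points of $\mathcal Q$ on the boundary of $\mathcal E$ belong to $\widehat F$. A point of $\mathcal Q\cap\inter\mathcal E$ is a limit of convex combinations $p=\sum_i\mu_ip_i\in\inter\mathcal E$ with $p_i\in\mathcal O$. The segment $[p,p_i]$ meets $\widehat F$ at a point $p_i'=p+\omega_i(p_i-p)$ with $0<\omega_i\le1$. Then $\sum_i(\mu_i/\omega_i)(p_i'-p)=0$, so $p\in\conv\widehat F$. This proves the claim.

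Call a direction \emph{vertical} if it is a multiple of $(0,1)\in\R^n\times\R$. Every ray eventually leaves $\mathcal E$ unless it points vertically upwards. In that case it eventually stays in $\inter\mathcal E$.

If $\mathcal P$ contains a nonvertical line, then each of its points lies on such a line. Hence $\mathcal P=\conv\mathcal O$, and we take $\mathcal Q:=\mathcal P$. Assume from now on that $\mathcal P$ contains no nonvertical line.

Let $\mathcal K:=\rec\mathcal P$ if this cone contains a nonvertical vector, and $\mathcal K:=\rec\mathcal P\cap\R_+(0,-1)$ otherwise. Then $\mathcal K$ is described by linear equations and at most $m$ inequalities. It is the closure of the set of vectors in $\rec\mathcal P$ that are not positive multiples of $(0,1)$.

Any $n$ functions $\widehat f_k$ with linearly independent gradients vanish together on a line $l$. By our assumption, the closed set $\conv(l\cap\mathcal O)$ is not the whole line. So it is empty, a segment, or a ray with direction in $\mathcal K$, and its endpoints lie in $\mathcal O$. Let $\mathcal V$ be the set of all these endpoints. Then $|\mathcal V|\le2\binom mn$. Define
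\[
\mathcal Q:=\conv\mathcal V+\mathcal K.
\]
This set contains every $l\cap\mathcal O$.

Let $v\in\mathcal V$, and let $d\in\rec\mathcal P$ be a vector that is not a positive multiple of $(0,1)$. Then $v+\omega d\in\mathcal O$ for all large $\omega$, so $v+d\in\conv\mathcal O$. This gives the second inclusion in \eqref{eq:sandwich}.

For the first inclusion, let $p\in\widehat F$, and let $\mathcal H$ be the tangent hyperplane to $\mathcal E$ at $p$. It contains no nonzero vertical direction and does not meet $\inter\mathcal E$. So the polyhedron $\mathcal P\cap\mathcal H$ lies in $\mathcal O$, contains no line, and has its recession cone in $\mathcal K$. As $\dim\mathcal H=n$, each of its vertices lies on one of the lines $l$. Therefore $p\in\mathcal P\cap\mathcal H\subseteq\mathcal Q$.

The set $\mathcal Q$ is described by one nonnegative weight for each point of $\mathcal V$, the inequalities of $\mathcal K$, and linear equations. For $m>n\ge1$ we have $n+1\le m\le\binom mn$, which gives the size bound.
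\end{proof}

The second upper bound is a standard net argument.

\begin{theorem}\label{thm:net}
Let $F$ be nonempty and compact, and let $0<\eps\le1$. There is a linear relaxation of size at most $(5/\eps)^{n+1}$ with relative error at most $\eps$ for all scalar objectives.
\end{theorem}

\begin{proof}
Translate $\mathcal C:=\conv\widehat F$ so that it contains the origin, and work in its linear span. The width $w(h):=\max_{\mathcal C}h-\min_{\mathcal C}h$ is a norm on the linear functions on this span. By a volume comparison, its unit ball has an $(\eps/2)$-net $\mathcal N$ with $|\mathcal N|\le(1+4/\eps)^{n+1}$. Let $\mathcal R$ be given by the inequalities $h\ge\min_{\mathcal C}h$ for $h\in\mathcal N$.

Fix $p\in\mathcal R$ and put $\omega:=\max_{w(h)\le1}(\min_{\mathcal C}h-h(p))\ge0$. Write a maximizer as $h=h'+h''$, with $h'\in\mathcal N$ and $w(h'')\le\eps/2$. Then
\[
\min_{\mathcal C}h\le\min_{\mathcal C}h'+\min_{\mathcal C}h''+\frac\eps2\le h'(p)+h''(p)+\frac\eps2\,\omega+\frac\eps2.
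\]
Hence $\omega\le\frac\eps2(1+\omega)$, and so $\omega\le\eps$.
\end{proof}

\section{The optimal size for all $m>n$}\label{sec:all}

It remains to cover the cases in which $n$ or $m-n$ is below $\kappa_0$. There, counting dimensions and parameters is enough, much as in \cite{GRT}.

\begin{theorem}\label{thm:main}
There are absolute constants $c,\eps_0>0$ such that \eqref{size} holds for all $m>n\ge1$ and $0\le\eps\le\eps_0$. In particular,
\[
T^c\le s_\eps(n,m)\le T^4,\qquad T=\min\Big\{\binom mn,\eps^{-n}\Big\}.
\]
\end{theorem}

\begin{proof}
Take $\eps_0$ and $\kappa_0$ from Theorem~\ref{thm:lower}. Theorems~\ref{thm:socp} and~\ref{thm:net} give the upper bound in \eqref{size}. This bound is at most $T^4$, because $\binom mn\ge2$ and $\eps\le1/5$. If $\min\{n,m-n\}\ge\kappa_0$, the lower bound follows from Theorem~\ref{thm:lower}.

Put $r:=s_\eps(n,m)$. Consider a relaxation \eqref{eq:relax} of a nonempty compact $F$ with relative error at most $\eps$ for all scalar objectives. By adding zero rows and columns we may take its size to be exactly $r$. Every linear function is bounded below on $\mathcal R$, so $\mathcal R$ is bounded. Hence $(x,t)$ is constant along any direction of $\mathcal A$ along which $A$ is constant. It follows that
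\begin{equation}\label{eq:standard}
\mathcal R=\pi(S^r_+\cap\mathcal L)
\end{equation}
for an affine map $\pi$ and the affine subspace $\mathcal L:=A(\mathcal A)$.

If $F$ is the unit ball, then $\mathcal R$ has dimension $n+1$. So \eqref{eq:standard} gives
\begin{equation}\label{eq:dim}
r^2\ge n+1,\qquad\text{and in particular }r\ge2.
\end{equation}

\emph{The case $m-n<\kappa_0$.} Here $m\le n+\kappa_0\le(n+1)^{\kappa_0}$. By \eqref{eq:dim}, $T\le m^{\kappa_0}\le r^{2\kappa_0^2}$.

\emph{The case $n<\kappa_0$.} Let $j\ge1$ be an integer with $j\le m-2n$ and $\eps j^2<1$. Let $e_1$ be the first basis vector of $\R^n$. For $S\subseteq\{1,\dots,j\}$ consider
\[
F_S:=\{ie_1\mid i\in S\cup\{0\}\}.
\]
This is a feasible set of \eqref{SQ} with at most $m$ constraints. Indeed, $2(n-1)$ linear inequalities describe the axis $\R e_1$, one ball cuts out $\conv F_S$, and $|S|$ hollows remove the gaps.

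Let $\mathcal R_S$ be a relaxation of $F_S$ as in \eqref{eq:standard}, and let $\mathcal R'_S\subset\R^2$ be its projection onto $(x_1,t)$. If $i\in S$, then $(i,i^2)\in\mathcal R_S'$. If $i\in\{1,\dots,j\}\setminus S$, the objective $\|x-ie_1\|^2$ takes values in $[1,j^2]$ on $F_S$. Then $t-2ix_1+i^2\ge1-\eps j^2>0$ on $\mathcal R_S$, so $(i,i^2)\notin\mathcal R_S'$. Thus the sets $\mathcal R_S'$ shatter $j$ points.

Each $\mathcal R_S'$ has the form
\[
\{\pi'(WW^T)\mid W\in\R^{r\times r},\ WW^T\in\mathcal L\},
\]
where $\pi':S^r\to\R^2$ is affine and $\mathcal L$ is given by $r^2$ affine equations. These data consist of at most $(r^2+2)(r^2+1)\le6r^4$ real parameters. All the equations have degree at most $3$ in the parameters, the point and $W$. Theorem~\ref{thm:vc} gives $j\le(6r^4)^{C_0}$.

Consequently the integer $j_0:=\lfloor(6r^4)^{C_0}\rfloor+1$ violates one of the two conditions on $j$. That is, $m<2n+j_0$ or $1/\eps\le j_0^2$. Since $n<\kappa_0$ and $r\ge2$,
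\[
T\le\min\{m,1/\eps\}^{\kappa_0}\le(2\kappa_0+j_0^2)^{\kappa_0}\le r^{C_1}
\]
for an absolute constant $C_1$. The theorem follows with $c:=\min\{c_1,1/(2\kappa_0^2),1/C_1\}$.
\end{proof}

\begin{remark}
Let $\kappa:=\min\{n,m-n\}$. We have $(m/j)^j\le\binom mn\le m^\kappa$ for every integer $1\le j\le\kappa$. Hence, on any family of pairs with $m>n$, the size $s_0(n,m)$ is bounded by a polynomial in $m$ if and only if $\kappa$ is bounded.

If $m\le2n$, then $\binom mn\le4^n\le\eps_0^{-n}$. In this range the constant error $\eps_0$ costs as much as exactness, up to a fixed power.\qed
\end{remark}

\section{Conclusions}

The exactness theorem of \cite{BB} extends to every number of constraints once the SOCP relaxation is enlarged by $O(m+\binom mn)$ linear inequalities. We have shown that, for $m>n$, no objective-independent SDP relaxation reduces this size by more than a fixed power in the worst case. For compact feasible sets we have also determined, to the same precision, the size needed for any sufficiently small relative error. The constants $c$ and $\eps_0$ given by our proof are very small, and we have not determined their best values.

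\end{document}
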